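# Compositional Verification of Muller Objectives in MDPs, with Tight Bounds for Parity, Rabin and Streett

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Muller objectives in MDPs that are given as string diagrams. Van der Vegt, Watanabe, Hasuo and Junges found a compositional solution for almost-sure Büchi objectives and left parity objectives and quantitative variants open. We give a compositional solution for every Muller objective, both for almost-sure acceptance and for maximal acceptance probabilities, and we characterize when two components are interchangeable in all contexts. For almost-sure acceptance we also prove tight bounds. (1) If the objective is a disjunction of Streett conditions, a diagram with shared subterms, each having at most $w$ exits, can be verified in time $2^w$ times a polynomial in the diagram and the objective. The base 2 is optimal under the Strong Exponential Time Hypothesis. (2) In the worst case, an optimal summary of an entrance of a component with $n$ exits takes $\Theta(2^n\log(1+d/\sqrt n))$ bits for $d$ priorities, $\Theta(k2^n/\sqrt n)$ bits for $k$ Rabin pairs, and $\Theta(2^{n+k}/\sqrt{n+k})$ bits for $k$ Streett pairs.

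## 1 Introduction

Markov decision processes (MDPs) model systems that combine choice and chance. They are often too large to construct, even when they are assembled from a few small parts. Compositional verification analyzes these parts and combines the results.

We work with *string diagrams* of MDPs [17], in which components with entrances and exits are put in sequence, side by side, or in a loop. Van der Vegt, Watanabe, Hasuo and Junges [14] treat almost-sure Büchi objectives in this setting. They record the *effect* of each strategy that does not lose inside a component: the exits it can reach, and whether it can reach a Büchi vertex. Their main theorem states that the sets of effects, called *solutions*, compose. They derive a bottom-up algorithm that is exponential in the number of exits, and a refinement algorithm that is polynomial in the unfolded diagram. They name parity objectives and quantitative variants as future work.

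We ask how far this theorem extends, and what the extension costs. It extends to all Muller objectives. The Büchi bit becomes a *label*, which is either the set of colours that a strategy can see or a symbol $\star$ saying that it can win without leaving the component. One label for the whole exit set suffices, whereas solutions of two-player parity games attach a priority to each exit [15].

This keeps verification cheap. Our bottom-up algorithm handles disjunctions of Streett conditions, which include parity, Rabin and Streett objectives. Its only exponential factor is $2^w$, where $w$ bounds the number of exits of a subterm. Priorities and pairs contribute polynomially, and repeated subterms are counted once.

Solutions contain some information that no context can observe, already for Büchi objectives. We identify the observable part by a finite family of *tests*. Counting the possible test outcomes gives the optimal size of a summary.

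In summary, the contributions are:

- compositionality for every Muller objective (Thm. 1);
- a $2^w\cdot\mathrm{poly}$ almost-sure algorithm for disjunctions of Streett conditions, with a matching conditional lower bound (Thm. 2);
- the coarsest compositional summary for almost-sure acceptance (Thm. 3), and its size up to constant factors for parity, Rabin and Streett objectives (Thm. 4);
- a refinement algorithm for disjunctions of Streett conditions, whose number of queries per component entrance does not depend on the surrounding diagram (Thm. 5);
- the coarsest compositional summary for maximal acceptance probabilities (Thm. 6).

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and fix a finite set $C$ of colours. Logarithms are binary.

**Definition 1 (MDP and strategy).** An *MDP* is a finite directed graph whose edges alternate between *player-1* and *probabilistic* vertices. Each probabilistic vertex has a possibly empty set of colours and a distribution whose support is its set of successors. A player-1 vertex may have no successor. A *play* is a maximal path. A *strategy* assigns a distribution over successors to each finite path ending in a player-1 vertex that has successors.

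**Definition 2 (Muller objective).** A *Muller objective* is a nonempty family $F\subseteq 2^C$. A play is *accepted* if it is infinite and the set of colours it sees infinitely often lies in $F$. A vertex *wins* if some strategy makes the play from it accepted almost surely.

A set $D\subseteq C$ satisfies $\mathrm{Inf}(X)$ if $D\cap X\neq\emptyset$. A *Streett condition* is a conjunction of *clauses* $\mathrm{Inf}(G)$ or $\mathrm{Inf}(R)\Rightarrow\mathrm{Inf}(G)$, where $R,G\subseteq C$. A *fairness formula* is a disjunction of Streett conditions (cf. [10]). Since $G$ may be empty, Büchi, parity, Rabin, Streett and explicitly listed Muller objectives have fairness formulas of polynomial size.

An *end component* is a strongly connected set of vertices that spans an edge and contains all successors of its probabilistic vertices. It is *accepting* if its set of colours is in $F$. Let $\mathrm{Acc}$ be the union of the accepting end components. We use four standard facts [2, 4, 6].

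- **(F1)** Under any strategy, for almost every infinite play, the vertices visited infinitely often form an end component.
- **(F2)** Choosing uniformly among the successors inside an end component visits all its vertices infinitely often, almost surely.
- **(F3)** The maximal acceptance probability is attained by some strategy.
- **(F4)** Almost-sure reachability, and $\mathrm{Acc}$ for a Streett condition, are computable in polynomial time. Taking unions gives $\mathrm{Acc}$ for a fairness formula.

For a finite path $h$, the *residual* $\sigma_h$ is the strategy that behaves as $\sigma$ does after $h$. Proofs omitted from the main text are in the appendix.

### 2.1 Compositional MDPs

We use the syntax of [14].

**Definition 3 (roMDP).** A *rightward open MDP* $\mathcal A\colon m\to n$ is an MDP with $m$ numbered *entrances* and $n$ numbered *exits*. These are distinct player-1 vertices. Entrances have no predecessors, and exits have no successors.

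**Definition 4 (string diagram).** A *string diagram* $\mathbb D$ is a term built from roMDPs by the following operations, with matching arities.

- $\mathcal A;\mathcal B$ identifies each exit $j$ of $\mathcal A$ with entrance $j$ of $\mathcal B$.
- $\mathcal A\oplus\mathcal B$ is the disjoint union.
- For $\mathcal A\colon m+1\to n+1$, the trace $\mathrm{tr}(\mathcal A)\colon m\to n$ connects exit $n+1$ to entrance $m+1$ through a new colourless probabilistic vertex $*$.

Evaluating the term gives the *monolithic* roMDP $[\![\mathbb D]\!]$.

Diagrams are stored with equal subterms shared. The size $|\mathbb D|$ adds up the sizes of the distinct leaves and $1+m+n$ for each distinct subterm of arity $m\to n$. Thus $[\![\mathbb D]\!]$ can be exponentially larger than $|\mathbb D|$. The *width* of $\mathbb D$ is the largest number of exits of a subterm.

> **Main Problem Statement:** Given $\mathbb D$, an objective $F$ and an entrance $i$, does $i$ win in $[\![\mathbb D]\!]$?

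## 3 Compositional Solution

We first generalize the no-lose strategies and effects of [14]. We then compose the resulting solutions and derive an algorithm.

The set of *labels* is $L=2^C\cup\{\star\}$, ordered by inclusion with $\star$ on top. Its join is written $\sqcup$. Put $F^\star=F\cup\{\star\}$.

**Definition 5 (no-lose strategy and effect).** A strategy is *no-lose* from a player-1 vertex $v$ if, almost surely, the play ends in an exit or is accepted. Its *effect* is $\langle T,\ell\rangle$, where $T$ is the set of exits reached with positive probability. The label $\ell$ is $\star$ if the play is infinite with positive probability. Otherwise $\ell$ is the set of colours seen with positive probability.

Effects are ordered and joined componentwise. We write $\mathrm{Eff}_{\mathcal A}(v)$ for the set of effects from $v$. A vertex wins iff $\langle\emptyset,\star\rangle$ is one of its effects. Acceptance ignores finite prefixes, so the residual of a no-lose strategy after a path of positive probability is no-lose.

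### 3.1 Local Solution

**Definition 6 (local solution).** The *solution* of $\mathcal A\colon m\to n$ is given by $S_{\mathcal A}(i)=\mathrm{Eff}_{\mathcal A}(i)$ for $i\in[m]$.

For the Büchi objective $F=\{C\}$ with $|C|=1$, identifying $\star$ with $C$ gives the solution of [14]. Indeed, the memoryless strategy that uses all edges used by a no-lose strategy visits the same vertices, and can reach an exit or a Büchi vertex from each of them.

The proofs in [14] combine memoryless strategies by pointwise union. This fails for other objectives. Suppose that $u$ and $v$ have harmless loops, and that moving between them shows a colour allowed only finitely often. One winning strategy enters at $u$ and settles at $v$, and another does the opposite. Their union loses. We combine strategies by an initial coin toss instead.

Call a family $E\subseteq 2^{[n]}\times L$ *admissible* if it is closed under binary joins and contains no pair $\langle\emptyset,\ell\rangle$ with $\ell\ne\star$.

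**Lemma 1.** *Every $\mathrm{Eff}_{\mathcal A}(v)$ is admissible. Every tuple $S$ of admissible families is the solution of an roMDP $\mathrm{Sh}(S)$.*

*Proof.* Choosing between two no-lose strategies by a fair coin gives the join of their effects. A no-lose strategy that reaches no exit has label $\star$.

In $\mathrm{Sh}(S)$, entrance $i$ has one probabilistic successor for each $\langle T,\ell\rangle\in S(i)$, leading to the exits in $T$. If $\ell\ne\star$, this vertex has colours $\ell$. If $\ell=\star$, it is colourless and also leads to a closed cycle, private to $i$, whose colours form a member of $F$. The effect of a strategy is the join of the pairs it selects with positive probability. ∎

Following [18, 14], we call $\mathrm{Sh}(S)$ a *shortcut*.

### 3.2 Compositionality of the Solution

The operations on solutions that appear in the theorem are defined after it.

**Theorem 1 (solution is compositional).** *For every Muller objective,*
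$$S_{\mathcal A;\mathcal B}=S_{\mathcal A};S_{\mathcal B},\qquad S_{\mathcal A\oplus\mathcal B}=S_{\mathcal A}\oplus S_{\mathcal B},\qquad S_{\mathrm{tr}(\mathcal A)}=\mathrm{tr}(S_{\mathcal A}).$$

**Sequential Composition.** An effect is continued by choosing a further effect at each of its exits. For a family $E$ over the exits $[l]$, define
$$E[E_1,\dots,E_l]=\Big\{\langle\emptyset,\ell\rangle\sqcup\bigsqcup_{j\in T}e_j\ \Big|\ \langle T,\ell\rangle\in E,\ e_j\in E_j\text{ for }j\in T\Big\}.$$
Say that an roMDP $\mathcal G$ *continues* $\mathcal A\colon m\to l$ at $u_1,\dots,u_l$ if a play from an entrance of $\mathcal A$ evolves as in $\mathcal A$ until it reaches an exit $j$, and then gets to $u_j$ by zero or more forced colourless steps.

**Lemma 2 (decomposition).** *In this situation, every entrance $i$ of $\mathcal A$ satisfies*
$$\mathrm{Eff}_{\mathcal G}(i)=S_{\mathcal A}(i)[\mathrm{Eff}_{\mathcal G}(u_1),\dots,\mathrm{Eff}_{\mathcal G}(u_l)].$$

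We define $(S_1;S_2)(i)=S_1(i)[S_2(1),\dots,S_2(l)]$. The first identity of Thm. 1 follows, because $\mathcal A;\mathcal B$ continues $\mathcal A$ at the entrances of $\mathcal B$.

**Sum Composition.** The tuple $S_1\oplus S_2$ lists the families of $S_1$ and then those of $S_2$, with the exits of $S_2$ renumbered. The second identity holds because a play stays in one summand.

**Trace.** Let $S$ have arity $m+1\to n+1$, and write $t=n+1$. We say that $S$ has a *winning loop* if some $\langle T,\ell\rangle\in S(m+1)$ has $T\subseteq\{t\}$ and $\ell\in F^\star$. Put
$$\begin{aligned}\Lambda(S)={}&\{\langle T\setminus\{t\},\ell\rangle\mid\langle T,\ell\rangle\in S(m+1),\ T\not\subseteq\{t\}\}\\ {}\cup{}&\{\langle T\setminus\{t\},\star\rangle\mid\langle T,\ell\rangle\in S(m+1),\ S\text{ has a winning loop}\}.\end{aligned}$$

**Lemma 3 (loop).** *If an accepting end component of $\mathrm{tr}(\mathcal A)$ contains entrance $m+1$ of $\mathcal A$, then $S_{\mathcal A}$ has a winning loop. Moreover, $\mathrm{Eff}_{\mathrm{tr}(\mathcal A)}(m+1)=\Lambda(S_{\mathcal A})$. In particular, $m+1$ wins in $\mathrm{tr}(\mathcal A)$ iff $S_{\mathcal A}$ has a winning loop.*

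We define
$$\mathrm{tr}(S)(i)=S(i)\big[\{\langle\{1\},\emptyset\rangle\},\dots,\{\langle\{n\},\emptyset\rangle\},\Lambda(S)\big].$$
The roMDP $\mathrm{tr}(\mathcal A)$ continues $\mathcal A$ at the exits $1,\dots,n$ and the entrance $m+1$. Lems. 2 and 3 therefore give the third identity, which completes the proof of Thm. 1.

### 3.3 Bottom-up Algorithm

A solution can be exponential in the number of colours, so our algorithm computes only parts of it.

**Theorem 2 (time).**

1. *For a diagram $\mathbb D$ of width $w$ and a fairness formula $\varphi$, the main problem is decidable in time $2^w\cdot\mathrm{poly}(|\mathbb D|,|\varphi|)$.*
2. *Under the Strong Exponential Time Hypothesis (SETH), no algorithm runs in time $(2-\varepsilon)^w\cdot\mathrm{poly}(|\mathbb D|)$ for any $\varepsilon>0$, even for Büchi objectives and diagrams that use only sequential composition.*

We add a bound on the label to the maximum effects of [14].

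**Definition 7 (maximum effect).** For a set $Y$ of exits and $K\in L$, let $\max_{Y,K}E$ be the join of the members of $E$ below $\langle Y,K\rangle$. It is undefined if there are none. Put $M_{\mathcal A}(i,Y,K)=\max_{Y,K}S_{\mathcal A}(i)$.

By Lem. 1, a defined maximum effect is an effect. Maximum effects compose without changing $K$.

**Lemma 4.** *Let all the given families be admissible.*

1. *Let $Y'$ be the set of $j$ for which $\max_{Y,K}E_j$ is defined. If $\max_{Y',K}E=\langle T,\ell\rangle$, then*
$$\max\nolimits_{Y,K}E[E_1,\dots,E_l]=\langle\emptyset,\ell\rangle\sqcup\bigsqcup_{j\in T}\max\nolimits_{Y,K}E_j.$$
*If $\max_{Y',K}E$ is undefined, so is the left side.*
2. *Let $\langle T,\ell\rangle=\max_{Y\cup\{t\},K}S(m+1)$, when defined. If $K=\star$ and $S$ has a winning loop, then $\max_{Y,K}\Lambda(S)=\langle T\setminus\{t\},\star\rangle$. Otherwise it equals $\langle T\setminus\{t\},\ell\rangle$ when $T$ is defined and $T\not\subseteq\{t\}$, and it is undefined in the remaining cases.*

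**Lemma 5.** *For a fairness formula and an explicitly given $\mathcal A$, each $M_{\mathcal A}(i,Y,K)$ is computable in polynomial time.*

*Proof of Thm. 2(1).* A *$K$-sweep* computes $M(i,Y,K)$ bottom-up for all distinct subterms, all their entrances $i$ and all exit sets $Y$. For $K\subseteq C$, Lems. 4 and 5 do this in time $2^w\cdot\mathrm{poly}$, without any information about winning loops. The $\star$-sweep has the same cost, provided that we know which traces have a winning loop. It solves the problem, since $i$ wins iff $M(i,\emptyset,\star)$ is defined.

Consider a subterm $\mathrm{tr}(\mathbb E)$. A winning loop with label $\star$ exists iff $M_{[\![\mathbb E]\!]}(m+1,\{t\},\star)$ has label $\star$. The $\star$-sweep knows this entry when it needs it.

It remains to decide in advance whether entrance $m+1$ has an effect $\langle\{t\},D'\rangle$ with $D'\in F$. For each disjunct $\psi$ of $\varphi$, start with $K=C$ and repeat the following steps.

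1. Run a $K$-sweep. If $M_{[\![\mathbb E]\!]}(m+1,\{t\},K)$ is undefined, give up on $\psi$. Otherwise let $D$ be its label.
2. If $D$ satisfies $\psi$, report a winning loop.
3. Otherwise choose a clause violated by $D$. If it is $\mathrm{Inf}(G)$, give up on $\psi$. If it is $\mathrm{Inf}(R)\Rightarrow\mathrm{Inf}(G)$, replace $K$ by $K\setminus R$.

The invariant is that every effect $\langle\{t\},D'\rangle$ with $D'\models\psi$ has $D'\subseteq K$, and hence $D'\subseteq D$. In step 3 we have $D\cap G=\emptyset$, so $D'\cap G=\emptyset$. In the first case no such $D'$ exists. In the second case $D'\cap R=\emptyset$, which preserves the invariant.

A clause used in step 3 is never violated again. Each trace therefore needs $O(|\varphi|)$ sweeps. ∎

## 4 Minimal Solution

We now determine which part of a solution a context can observe, and how large that part is.

### 4.1 Tests

A *context* is a string diagram with one hole. For roMDPs of equal arity, write $\mathcal A\equiv\mathcal B$ if every context has the same winning entrances with $\mathcal A$ as with $\mathcal B$. This is the coarsest congruence that preserves winning.

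**Definition 8 (test).** A *test* is a partial map $\tau\colon[n]\rightharpoonup L$. Put $\tau(T)=\bigsqcup_{j\in T}\tau(j)$. An effect $\langle T,\ell\rangle$ *passes* $\tau$ if $T\subseteq\mathrm{dom}\,\tau$ and $\ell\sqcup\tau(T)\in F^\star$. A family passes $\tau$ if one of its members does. We write $(Y,c)$ for the test with domain $Y$ and constant value $c$.

A test describes an environment that leads from exit $j$ back to the entrance with label $\tau(j)$, and that loses at exits outside its domain.

**Theorem 3 (full abstraction).** *For every Muller objective, $\mathcal A\equiv\mathcal B$ iff $S_{\mathcal A}(i)$ and $S_{\mathcal B}(i)$ pass the same tests for each entrance $i$.*

*Example 1.* Every family containing $\langle\emptyset,\star\rangle$ passes all tests. So once an entrance wins locally, its other effects cannot be observed. The Büchi solution of [14] records them, and thus distinguishes some equivalent components.

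### 4.2 Size of the Minimal Solution

Let $\kappa_F(n)$ be the number of $\equiv$-classes of arity $1\to n$, with no bound on the number of vertices. Put $b_F(n)=\log\kappa_F(n)$. By Lem. 1 and Thm. 3, there are $\kappa_F(n)^m$ classes of arity $m\to n$. Hence $\lceil m\,b_F(n)\rceil$ bits are necessary and sufficient for a fixed-length summary that determines winning in all contexts.

We consider three objectives.

- *Parity with $d\ge2$ priorities:* $C=[d]$, and $D\in F$ iff $D\ne\emptyset$ and $\max D$ is even.
- *Rabin with $k\ge1$ pairs:* $C=\{\rho_1,\gamma_1,\dots,\rho_k,\gamma_k\}$, and $D\in F$ iff some $j$ has $\gamma_j\in D$ and $\rho_j\notin D$.
- *Streett with $k\ge1$ pairs:* $C$ is the same, and $D\in F$ iff $\rho_j\in D$ implies $\gamma_j\in D$ for all $j$.

**Theorem 4 (size).** *For $n\ge1$, the following bounds hold with absolute constants.*

| Objective | $b_F(n)$ |
|---|---|
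| parity | $\Theta\big(2^n\log(1+d/\sqrt n)\big)$ |
| Rabin | $\Theta\big(k\,2^n/\sqrt n\big)$ |
| Streett | $\Theta\big(2^{n+k}/\sqrt{n+k}\big)$ |

*For every Muller objective, $\frac12\binom n{\lceil n/2\rceil}b_F(1)\le b_F(n)\le2^n\,b_F(1)$.*

Büchi objectives are the case $d=2$ and need $\Theta(2^n/\sqrt n)$ bits. For Streett objectives, a fixed-length summary is exponential in $k$ even with one exit. The algorithm of Thm. 2 avoids this cost by choosing the sets $K$ on demand.

## 5 Strategy Refinement Algorithm

When the width is large, it can be better to unfold the diagram and keep one effect per entrance, as the refinement algorithm of [14] does. We extend that algorithm by a first phase that finds accepting end components across several leaves.

Let $P$ be the set of entrances of all leaf occurrences. Each exit of a leaf occurrence leads to a member of $P$ or is an exit of the diagram. For $v\in Q\subseteq P$, let $M(v,Q,K)$ be the maximum effect at $v$ for the exits that lead into $Q$. The graph $\Gamma(Q,K)$ on $Q$ has an edge from $v$ to each entrance to which an exit of $M(v,Q,K)$ leads.

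**Phase 1.** For each disjunct $\psi$, start a worklist with $(P,C)$. Remove and process its items $(Q,K)$ as follows.

1. If $\Gamma(Q,K)$ is not strongly connected or has no edge, add $(Q',K)$ for each strongly connected component $Q'$ that has an edge.
2. Otherwise let $D$ be the union of the labels of $M(v,Q,K)$ over $v\in Q$. If $D\models\psi$, *mark* the members of $Q$. If not, choose a violated clause. Add $(Q,K\setminus R)$ if it is $\mathrm{Inf}(R)\Rightarrow\mathrm{Inf}(G)$, and add nothing if it is $\mathrm{Inf}(G)$.

**Phase 2.** Start with $Q=P$. Call $v\in Q$ a *goal* if it is marked or $M(v,Q,\star)$ has label $\star$. Replace $Q$ by the set of vertices that can reach a goal in $\Gamma(Q,\star)$, and repeat until $Q$ is stable.

**Theorem 5 (refinement).** *Let $\varphi$ be a fairness formula with $r$ disjuncts and $s$ clauses in total. An entrance of $[\![\mathbb D]\!]$ wins iff it belongs to the final $Q$. The running time is polynomial in $|\varphi|$ and the size of the unfolded diagram. At each entrance of a leaf occurrence with $n$ exits, at most $(r+1)(n+1)+s$ distinct maximum-effect queries are made.*

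## 6 Quantitative Solution

For $x\in[0,1]^n$, let
$$\mathrm{Val}_{\mathcal A}(v,x)=\sup_\sigma\Big(\Pr\nolimits_v^\sigma(\text{accepted})+\sum_jx_j\Pr\nolimits_v^\sigma(\text{the play ends in exit }j)\Big).$$
The maximal acceptance probability is $\mathrm{Val}_{\mathcal A}(v,0)$. By (F1) and (F2), $\mathrm{Val}$ is a weighted reachability value as in [18, 19], with $\mathrm{Acc}$ as an additional target of weight 1. It cannot tell a wire with a Büchi colour from a wire without one, although a trace can. The almost-sure solution supplies exactly the missing information.

**Theorem 6 (quantitative solution).** *Let $F$ be any Muller objective.*

1. *Values of sums are computed in the respective summand, and*
$$\mathrm{Val}_{\mathcal A;\mathcal B}(i,x)=\mathrm{Val}_{\mathcal A}\big(i,(\mathrm{Val}_{\mathcal B}(j,x))_j\big),\qquad\mathrm{Val}_{\mathrm{tr}(\mathcal A)}(i,x)=\mathrm{Val}_{\mathcal A}(i,(x,z)).$$
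*Here $z=1$ if $S_{\mathcal A}$ has a winning loop. Otherwise $z$ is the least fixpoint of $y\mapsto\mathrm{Val}_{\mathcal A}(m+1,(x,y))$ on $[0,1]$.*
2. *Two roMDPs $\mathcal A,\mathcal B$ of equal arity give the same maximal acceptance probabilities in all contexts iff $\mathcal A\equiv\mathcal B$ and $\mathrm{Val}_{\mathcal A}(i,\cdot)=\mathrm{Val}_{\mathcal B}(i,\cdot)$ for all entrances $i$.*

We claim no running time bound for the quantitative problem.

## 7 Related Work

The closest work is [14]. No-lose strategies, effects, their join structure, maximum effects and Phase 2 of Sect. 5 originate there, for Büchi objectives.

*Compositional Probabilistic Model Checking.* String diagrams of MDPs have been studied for rewards and reachability probabilities [17, 18, 19]. Thm. 6 extends this line to Muller objectives. Chatterjee and Łącki [8] compute almost-sure reachability and maximal end components of explicit MDPs in time $2^{\text{treewidth}}\cdot\mathrm{poly}$. Their tables, indexed by subsets of a bag, resemble a single sweep. Deleting unanswered requests is the classical method for Streett conditions [10, 2]. We apply it once per distinct trace, without unfolding the diagram.

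*Compositional and Hierarchical Games.* Open parity games are treated in [16, 15]. Our tests play the role of the queries of [15], and Appendix B uses the sub-priority order found there. The gadgets of [7] reduce almost-sure parity to parity games, but this route leads to results that carry a priority for every exit. Shared descriptions of non-probabilistic systems are studied in [3, 11].

*Size and Lower Bounds.* Finiteness of summaries is to be expected from recognizability results for monadic second-order properties [9], but these do not give tight bounds. The upper bounds for parity, Rabin and Streett use Alekseev's enumeration theorem [1]. The SETH reduction combines block encodings in the style of [13] with the removal of negations on inputs of constant weight, known from slice functions [5].

## 8 Conclusion

Solutions compose for all Muller objectives, and together with value functions they also determine maximal acceptance probabilities. For almost-sure parity, Rabin and Streett objectives, we determined the optimal summary size and, assuming SETH, the optimal base of the exponential running time. Corresponding bounds for stochastic games are a natural next question.

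## References

1. V. B. Alekseev. The number of families of subsets that are closed with respect to intersections. *Diskretnaya Matematika* 1(2):129–136, 1989.
2. L. de Alfaro. *Formal Verification of Probabilistic Systems.* PhD thesis, Stanford University, 1997.
3. R. Alur, M. Yannakakis. Model checking of hierarchical state machines. FSE 1998.
4. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
5. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
6. K. Chatterjee, W. Dvořák, M. Henzinger, V. Loitzenbauer. Model and objective separation with conditional lower bounds: disjunction is harder than conjunction. LICS 2016.
7. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Simple stochastic parity games. CSL 2003.
8. K. Chatterjee, J. Łącki. Faster algorithms for Markov decision processes with low treewidth. CAV 2013.
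9. B. Courcelle. The monadic second-order logic of graphs I. *Information and Computation* 85, 1990.
10. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming* 8, 1987.
11. S. Göller, M. Lohrey. Fixpoint logics on hierarchical structures. FSTTCS 2005.
12. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62, 2001.
13. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA 2011.
14. M. van der Vegt, K. Watanabe, I. Hasuo, S. Junges. Compositional verification of almost-sure Büchi objectives in MDPs. arXiv:2508.13087, 2025.
15. K. Watanabe. Pareto fronts for compositionally solving string diagrams of parity games. CALCO 2025.
16. K. Watanabe, C. Eberhart, K. Asada, I. Hasuo. A compositional approach to parity games. MFPS 2021.
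17. K. Watanabe, C. Eberhart, K. Asada, I. Hasuo. Compositional probabilistic model checking with string diagrams of MDPs. CAV 2023.
18. K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. TACAS 2024.
19. K. Watanabe, M. van der Vegt, S. Junges, I. Hasuo. Compositional value iteration with Pareto caching. CAV 2024.

## A Omitted Contents in Sect. 3

### A.1 Sequential Composition and Trace

*Proof of Lem. 2.* ($\supseteq$) Play a strategy with effect $\langle T,\ell\rangle$ in $\mathcal A$. After exit $j$, start a strategy with effect $e_j$ from $u_j$. The result is no-lose and has the stated effect.

($\subseteq$) Let $\sigma$ be no-lose from $i$ in $\mathcal G$. Stopping it at the first exit of $\mathcal A$ gives a no-lose strategy of $\mathcal A$, with some effect $\langle T,\ell\rangle$. For $j\in T$, consider the paths $h$ of positive probability that have just arrived at $u_j$ through this first exit $j$. Let $e_j$ be the join of the effects of their residuals $\sigma_h$. There are finitely many effects, so $e_j\in\mathrm{Eff}_{\mathcal G}(u_j)$ by Lem. 1.

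There are countably many paths $h$. Hence reaching a given exit of $\mathcal G$, seeing a given colour, or playing forever has positive probability iff it does so within the stopped play or under some $\sigma_h$. The effect of $\sigma$ is therefore $\langle\emptyset,\ell\rangle\sqcup\bigsqcup_{j\in T}e_j$. ∎

*Proof of Lem. 3.* Let $U$ be an accepting end component containing entrance $m+1$. It also contains $*$ and $t$. By (F2), playing uniformly in $U$ from $m+1$ reaches $t$ almost surely. Each vertex of $U\setminus\{*\}$ is reached from $m+1$ by a simple path in $U$. This path avoids $*$, so it lies in $\mathcal A$. Thus $\langle\{t\},D\rangle\in S_{\mathcal A}(m+1)$, where $D\in F$ is the colour set of $U$. This is a winning loop.

For the equality, divide a play into *rounds* at its visits to $m+1$.

($\supseteq$) Take a strategy with effect $\langle T,\ell\rangle\in S_{\mathcal A}(m+1)$ and restart it in every round.

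If $T\not\subseteq\{t\}$ or $\ell=\star$, each round returns with the same probability, which is below 1. Almost surely there is then a last round, and it exits or is accepted. The effect is $\langle T\setminus\{t\},\ell\rangle$.

If $T=\{t\}$ and $\ell\in F$, there are almost surely infinitely many finite rounds, and they are independent and identically distributed. Exactly the colours in $\ell$ recur, so the strategy wins.

This realizes the first part of $\Lambda$, and also $\langle\emptyset,\star\rangle$ if there is a winning loop. Joins give the second part.

($\subseteq$) Let $\sigma$ be no-lose from $m+1$, with effect $e$. For each path $h$ of positive probability ending in $m+1$, the first round of $\sigma_h$ is a no-lose strategy of $\mathcal A$. The join $\langle T,\ell\rangle$ of their effects lies in $S_{\mathcal A}(m+1)$, and $e$ has exit set $T\setminus\{t\}$.

Suppose that infinitely many rounds occur with positive probability. Almost all such plays are accepted, so (F1) gives an accepting end component containing $m+1$. There is then a winning loop, and $e=\langle T\setminus\{t\},\star\rangle\in\Lambda(S_{\mathcal A})$.

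Otherwise, almost surely, the play is infinite iff one of its rounds is. So $e=\langle T\setminus\{t\},\ell\rangle$. If $T\not\subseteq\{t\}$, this lies in the first part of $\Lambda$. If $T\subseteq\{t\}$, then $e$ has no exits and $\ell=\star$. There is then a winning loop, and $e$ lies in the second part. ∎

### A.2 Bottom-up Algorithm

*Proof of Lem. 4.* (1) When defined, the right side belongs to $E[E_1,\dots,E_l]$ and lies below $\langle Y,K\rangle$. Conversely, let $\langle\emptyset,\ell'\rangle\sqcup\bigsqcup_{j\in T'}e_j$ be any member below $\langle Y,K\rangle$. Each $e_j$ lies below $\max_{Y,K}E_j$. In particular $T'\subseteq Y'$, and so $\langle T',\ell'\rangle$ lies below $\max_{Y',K}E$. The right side is therefore defined and dominates this member.

(2) Every member of $\Lambda(S)$ below $\langle Y,K\rangle$ arises from a member of $S(m+1)$ below $\langle Y\cup\{t\},K\rangle$, hence below $\langle T,\ell\rangle$. The second part of $\Lambda$ contributes iff $K=\star$ and there is a winning loop. The first part contributes iff $T$ is defined and $T\not\subseteq\{t\}$. In each part the largest contribution arises from $\langle T,\ell\rangle$ itself. ∎

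*Proof of Lem. 5.* If $K\subseteq C$, delete the probabilistic vertices that have a colour outside $K$, and put $Z=Y$. If $K=\star$, delete nothing and put $Z=Y\cup\mathrm{Acc}$. Call a strategy in the resulting MDP *suitable* if almost surely its play ends in $Y$ or, in the case $K=\star$, is accepted. From $i$, these are the no-lose strategies with effect below $\langle Y,K\rangle$.

Compute the set $W$ of vertices from which $Z$ is almost surely reachable. By (F1) and (F2), these are the vertices that have a suitable strategy. Taking residuals shows that suitable strategies stay in $W$, and that $W$ contains all successors of its probabilistic vertices.

If $i\notin W$, the maximum effect is undefined. Otherwise let $U$ be the set of vertices reachable from $i$ within $W$. Given a path from $i$ in $W$, follow it until it ends or chance leaves it, and then switch to a suitable strategy. If $K=\star$ and the path ends in $\mathrm{Acc}$, choose that strategy to stay in an accepting end component. The combined strategy is suitable and takes the path with positive probability.

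The maximum effect thus has exit set $U\cap Y$. Its label is $\star$ if $K=\star$ and $U$ meets $\mathrm{Acc}$. Otherwise, by (F1), its label is the colour set of $U$. All steps are polynomial by (F4). ∎

*Proof of Thm. 2(2).* SETH implies that, for no $\delta>0$, satisfiability of CNF formulas $\chi$ with $N$ variables is decidable in time $(2-\delta)^N\mathrm{poly}(|\chi|)$ [12]. On a register of $N+1$ bits, define
$$f(x,a)=(x+1\bmod2^N,\ a\vee\chi(x)).$$
Then $f^{2^N}(0,0)$ is $(0,1)$ if $\chi$ is satisfiable, and $(0,0)$ otherwise.

Fix a constant $p$, and let $c$ be least with $\binom c{\lfloor c/2\rfloor}\ge2^p$. Then $c/p\to1$ as $p\to\infty$. Pad the register with zeros, and encode each block of $p$ bits injectively as a $\lfloor c/2\rfloor$-element subset of $c$ wires. This gives an encoding $\mathrm{enc}$ on $w=c\lceil(N+1)/p\rceil$ wires.

Codewords form an antichain. On valid encodings, a block therefore equals a given codeword iff all wires of that codeword are on. Hence every register bit and its negation can be computed monotonically from the wires. Take a circuit for $\mathrm{enc}\circ f$ and push its negations to the inputs. We obtain a monotone circuit of polynomial size that maps $\mathrm{enc}(y)$ to $\mathrm{enc}(f(y))$.

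Turn this circuit into an acyclic colourless roMDP $\mathcal A\colon w\to w$. Outputs become entrances and inputs become exits. An OR gate lets player 1 choose an argument, and an AND gate chooses one uniformly at random. Dummy vertices restore alternation. For any $\mathcal G\colon w\to0$, induction on the gates shows that the circuit maps the winning entrances of $\mathcal G$ to those of $\mathcal A;\mathcal G$.

Let $\mathcal B\colon w\to0$ send the entrances in $\mathrm{enc}(0,0)$ to a Büchi cycle, and let its other entrances be dead ends. Put $\mathbb D_0=\mathcal A$ and $\mathbb D_{q+1}=\mathbb D_q;\mathbb D_q$. The diagram $\mathbb D_N;\mathcal B$ has polynomial size and width $w$. Its set of winning entrances is $\mathrm{enc}(f^{2^N}(0,0))$. An entrance in the nonempty set $\mathrm{enc}(0,1)\setminus\mathrm{enc}(0,0)$ therefore wins iff $\chi$ is satisfiable.

Given $\varepsilon\in(0,1)$, choose $p$ with $(2-\varepsilon)^{c/p}<2$. An algorithm with running time $(2-\varepsilon)^w\cdot\mathrm{poly}$ would then contradict SETH. ∎

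## B Omitted Contents in Sect. 4

### B.1 Proof of Thm. 3

($\Rightarrow$) Fix $i$ and $\tau$. Let $\mathcal I\colon2\to m$ send both entrances to exit $i$, without colours. By Lem. 1, there is $\mathcal O\colon n\to1$ whose family at $j$ is $\{\langle\{1\},\tau(j)\rangle\}$ for $j\in\mathrm{dom}\,\tau$, and empty otherwise.

In $\mathrm{tr}(\mathcal I;\mathcal A;\mathcal O)$, the only entrance behaves like the loop entrance. By Thm. 1 and Lem. 3, it wins iff $S_{\mathcal A}(i)$ passes $\tau$. So equivalent components pass the same tests.

($\Leftarrow$) By Thm. 1 and Lem. 1, we may replace both components by their shortcuts. Changing one entrance at a time, we may assume that they differ only at one entrance $v$. Let $E$ and $E'$ be their families there. Fix a context, and let $\mathcal G$ and $\mathcal G'$ be the two monolithic roMDPs.

Construct $\mathcal H\colon n\to1$ from $\mathcal G$ as follows.

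- Delete the successors of $v$ and its private accepting cycle.
- Make $v$ the only exit, so that the former exits become dead ends.
- Take $n$ new vertices as the entrances. Entrance $j$ has a colourless step to the vertex that exit $j$ of the hole has become.

The same $\mathcal H$ results from $\mathcal G'$. Up to forced colourless steps, $\mathcal G$ started at $v$ is $\mathrm{tr}(\mathrm{Sh}(E);\mathcal H)$ started at its loop entrance. By Thm. 1 and Lem. 3, $v$ wins in $\mathcal G$ iff
$$\ell\sqcup\bigsqcup_{j\in T}\ell_j\in F^\star\quad\text{for some }\langle T,\ell\rangle\in E\text{ and }\langle T_j,\ell_j\rangle\in S_{\mathcal H}(j),\ j\in T.$$
In that case $E$ passes the test $j\mapsto\ell_j$ with domain $T$, and so does $E'$. The displayed condition then holds for $E'$, and $v$ wins in $\mathcal G'$.

Now let $\sigma$ win from some entrance of $\mathcal G$. In $\mathcal G'$, follow $\sigma$ until the first visit to $v$. If this visit has positive probability, a residual shows that $v$ wins in $\mathcal G$. It then wins in $\mathcal G'$, and we switch to a winning strategy there. So the entrance wins in $\mathcal G'$. The converse is symmetric. ∎

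### B.2 Proof of Thm. 4

By Lem. 1 and Thm. 3, we have to count admissible families up to the tests they pass.

Alekseev [1] proved that the logarithm of the number of intersection-closed families of subsets of a $q$-element set is asymptotic to $\binom q{\lfloor q/2\rfloor}$. Such a family is thus specified by $O(2^q/\sqrt q)$ bits. By complementation, so is a union-closed family.

We also use that $\binom n{\lceil n/2\rceil+a}=\Theta(2^n/\sqrt n)$ for $0\le a<\lfloor\sqrt n\rfloor$. The *middle layer* consists of the subsets of $[n]$ of size $\lceil n/2\rceil$. The family *generated* by some pairs is their closure under binary joins.

**Parity, upper bound.** Let $h=2\lceil d/2\rceil$. Give $\star$ the *rank* $h$, and give $D\subseteq C$ the rank $\max(D\cup\{1\})$. Every rank in $[h]$ occurs. The rank of a join is the maximum of the ranks, and $F^\star$ consists of the labels of even rank.

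Order the ranks by
$$h-1\prec\dots\prec3\prec1\prec2\prec4\prec\dots\prec h.$$
If $p\preceq p'$ and $\max(p,q)$ is even, then $\max(p',q)$ is even. The tests passed by $E$ are therefore determined by the partial function $\beta$ that gives, for each $T$, the $\prec$-largest rank of an effect with exit set exactly $T$.

Each family $\{T\mid\beta(T)\succeq p\}$ is union-closed, because the rank of a join of two effects is one of their ranks. Put $u=\min(h,\lceil\sqrt n\rceil)$, and cut the order into $u$ intervals of length at most $\lceil h/u\rceil$. Then $u$ union-closed families determine the domain of $\beta$ and the interval containing each value. Hence
$$b_F(n)\le O(u2^n/\sqrt n)+2^n\log\lceil h/u\rceil.$$
If $u=h$, the second term vanishes and $h/\sqrt n\le2$. Otherwise $h>\sqrt n$ and the first term is $O(2^n)$. Both cases give $O(2^n\log(1+d/\sqrt n))$.

**Parity, lower bound.** Put $g=h/2$, $u=\min(g,\lfloor\sqrt n\rfloor)$ and $z=\lfloor g/u\rfloor$. For $0\le a<u$ and each $T$ of size $\lceil n/2\rceil+a$, choose any
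$$f(T)\in\{az,\dots,(a+1)z\}.$$
Every such $f$ is monotone on its domain. Generate $E_f$ from one pair with exit set $T$ and rank $2f(T)$, for each $T$ with $f(T)\ge1$.

Let $Y\in\mathrm{dom}f$, and let $c$ have rank $2q-1$ with $q\in[g]$. Then $E_f$ passes $(Y,c)$ iff some $T\subseteq Y$ has $f(T)\ge q$, that is, iff $f(Y)\ge q$. The tests thus determine $f$, and
$$b_F(n)=\Omega(u2^n/\sqrt n)\cdot\log(1+z).$$
If $u=g$, this is $\Omega(d2^n/\sqrt n)$. Otherwise $u=\lfloor\sqrt n\rfloor$ and $1+z\ge\max(2,g/\sqrt n)$. Both cases give the claimed bound.

**The label $\star$.** The families $\{T\mid\exists\ell\colon\langle T,\ell\rangle\in E\}$ and $\{T\mid\langle T,\star\rangle\in E\}$ are union-closed. They determine which tests are passed with $\ell\sqcup\tau(T)=\star$, and cost $O(2^n/\sqrt n)$ bits. In the next two upper bounds we may therefore consider only effects $\langle T,D\rangle$ with $D\subseteq C$, and only sets $T\subseteq\mathrm{dom}\,\tau$ with $\tau(T)\subseteq C$.

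**Rabin.** Let $X_j$ consist of the exit sets of effects with $\rho_j\notin D$. Let $X_j'$ consist of the exit sets of effects with $\rho_j\notin D$ and $\gamma_j\in D$. A test is passed iff, for some $j$ and $T$, we have $\rho_j\notin\tau(T)$ and either $T\in X'_j$, or $T\in X_j$ and $\gamma_j\in\tau(T)$. These $2k$ families are union-closed, which gives the upper bound.

For the lower bound, choose $J_T\subseteq[k]$ for each $T$ in the middle layer. Generate a family from the pairs $\langle T,\{\gamma_j\mid j\in J_T\}\rangle$. It passes $(T,\{\rho_{j'}\mid j'\ne j\})$ iff $j\in J_T$. Hence $b_F(n)\ge k\binom n{\lceil n/2\rceil}$.

**Streett.** Put $\mathrm{req}(D)=\{j\mid\rho_j\in D\}$ and $\mathrm{gr}(D)=\{j\mid\gamma_j\in D\}$. We view a pair $(Y,J)$ with $Y\subseteq[n]$ and $J\subseteq[k]$ as a subset of an $(n+k)$-element set. Call $\langle T,D\rangle\in E$ *$(Y,J)$-safe* if $T\subseteq Y$ and $\mathrm{req}(D)\subseteq J\cup\mathrm{gr}(D)$. Such effects are closed under joins.

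Let $X$ consist of the pairs $(T,J)$ for which some effect with exit set exactly $T$ is $(T,J)$-safe. This family is union-closed.

Let $\mathrm{cl}(Y,J)$ be the union of $J$ and the sets $\mathrm{gr}(D)$ of all $(Y,J)$-safe effects. The map $(Y,J)\mapsto(Y,\mathrm{cl}(Y,J))$ is extensive and monotone. It is also idempotent, because joining a $(Y,\mathrm{cl}(Y,J))$-safe effect with all $(Y,J)$-safe effects gives a $(Y,J)$-safe effect. So it is a closure operator, and is determined by its intersection-closed family of fixpoints.

A test is passed iff some $T$, with $c=\tau(T)$, satisfies
$$(T,\mathrm{gr}(c))\in X\quad\text{and}\quad\mathrm{req}(c)\subseteq\mathrm{cl}(T,\mathrm{gr}(c)).$$
Indeed, a passing effect is $(T,\mathrm{gr}(c))$-safe and witnesses both conditions. Conversely, under these conditions the join of all $(T,\mathrm{gr}(c))$-safe effects has exit set $T$ and passes. Two applications of Alekseev's theorem give the upper bound.

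For the lower bound, consider the antichain of pairs $(T,J)$ with $1\in T$ and $|T|+|J|=1+\lfloor(n+k-1)/2\rfloor$. It has $\Theta(2^{n+k}/\sqrt{n+k})$ members. Choose any subset of it, and generate a family from the corresponding pairs $\langle T,\{\rho_j\mid j\in J\}\rangle$. For $(T,J)$ in the antichain, the test $(T,\{\gamma_j\mid j\in J\})$ is passed iff some chosen pair is contained in $(T,J)$. This holds iff $(T,J)$ was chosen, so all the families are inequivalent.

**Arbitrary objectives.** For $T\ne\emptyset$, the family $E_T=\{\langle\{1\},\ell\rangle\mid\langle T,\ell\rangle\in E\}$ is admissible. The family $E$ passes $\tau$ iff it contains $\langle\emptyset,\star\rangle$, or $E_T$ passes $(\{1\},\tau(T))$ for some nonempty $T\subseteq\mathrm{dom}\,\tau$. Thus
$$\kappa_F(n)\le2\kappa_F(1)^{2^n-1}.$$

The families containing $\langle\emptyset,\star\rangle$ form one class. For each $T$ in the middle layer, choose a one-exit family from any other class and replace its exit set $\{1\}$ by $T$. Generate $E$ from all these pairs. The constant tests with domain $T$ recover the class chosen for $T$. Thus
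$$\kappa_F(n)\ge(\kappa_F(1)-1)^{\binom n{\lceil n/2\rceil}}.$$

Finally, $\kappa_F(1)\ge3$, since $\emptyset$, $\{\langle\{1\},\star\rangle\}$ and $\{\langle\emptyset,\star\rangle\}$ are pairwise inequivalent. Hence $(\kappa_F(1)-1)^2\ge\kappa_F(1)$, and taking logarithms gives both bounds. ∎

## C Omitted Contents in Sect. 5

*Proof of Thm. 5.* Replace every leaf by its shortcut. This preserves all maximum effects and, by Thm. 1, the winning entrances of the diagram.

Apart from the private accepting cycles, an end component selects no effect with label $\star$. Joining the effects it selects at each entrance gives a set $U\subseteq P$ and effects $\langle T_v,D_v\rangle$ for $v\in U$. Their exits lead into $U$ and make it strongly connected, and the colour set of the end component is $\bigcup_vD_v$. Conversely, any such choice defines an end component.

*Phase 1.* By the converse just stated, marked vertices lie in accepting end components, so they win.

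Fix an end component with entrance set $U$ and colour set $D'\models\psi$. We claim that, until $U$ is marked, the worklist contains some $(Q,K)$ with $U\subseteq Q$ and $D'\subseteq K$. For such an item, the effects of the end component lie below the effects $M(v,Q,K)$. In step 1, $U$ therefore lies in one strongly connected component with an edge. In step 2, $D'\subseteq D$. A clause violated by $D$ must then be an implication with $D'\cap R=\emptyset$. This proves the claim.

Every new item has a smaller $Q$ than its parent, or has disposed of another clause for good. So the phase terminates, and $U$ is marked.

*Phase 2.* For the final $Q$, select $M(v,Q,\star)$ at each unmarked $v\in Q$. It is defined, since $v$ is a goal or has an outgoing edge. The play visits only entrances in $Q$ until it reaches a marked vertex or a private accepting cycle. This has positive probability from every vertex of the finite set $Q$, so it happens almost surely. All of $Q$ therefore wins.

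Conversely, suppose that the current $Q$ contains all winning members of $P$. A winning strategy selects only effects whose exits lead to winning vertices. These effects lie below $M(v,Q,\star)$. By (F1), the strategy reaches an accepting end component, so with positive probability it visits a marked vertex or selects an effect with label $\star$. This gives a path to a goal in $\Gamma(Q,\star)$. Hence no winning vertex is ever removed.

*Cost.* For a disjunct with $k$ clauses, the sets on the worklist are disjoint. The items containing a fixed $v$ form a decreasing chain of length at most $|P|+k+1$. Along it, the allowed exit set of $v$ changes at most $n$ times, and $K$ at most $k$ times. This gives at most $n+k+1$ distinct queries at $v$.

Phase 2 has at most $|P|+1$ iterations and at most $n+1$ distinct queries at $v$. Summing gives the query bound, and Lem. 5 gives the time bound. ∎

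## D Omitted Contents in Sect. 6

*Proof of Thm. 6.* (1) If $\mathcal G$ continues $\mathcal A$ at $u_1,\dots,u_l$, then every entrance $i$ of $\mathcal A$ satisfies
$$\mathrm{Val}_{\mathcal G}(i,x)=\mathrm{Val}_{\mathcal A}\big(i,(\mathrm{Val}_{\mathcal G}(u_j,x))_j\big).$$
For $\le$, condition on the path up to the first exit of $\mathcal A$ and bound the payoff of each residual. For $\ge$, continue after exit $j$ with a strategy that is $\varepsilon$-optimal from $u_j$, and let $\varepsilon\to0$.

This settles sequential composition, and sums are immediate. It also gives the trace formula with $z^*=\mathrm{Val}_{\mathrm{tr}(\mathcal A)}(m+1,x)$ in place of $z$. Taking $i=m+1$ shows that $z^*$ is a fixpoint of the stated map. If there is a winning loop, then $z^*=1$ by Lem. 3.

Otherwise, Lem. 3 and (F1) show that plays with infinitely many rounds contribute no payoff under any strategy. Let $y\in[0,1]$ be any fixpoint. We claim that, under every strategy from $m+1$, the plays with at most $q$ rounds contribute at most $y$. For $q=0$ there are no such plays. For $q+1$, conditioning on the first round and using the claim for $q$ bounds the contribution by $\mathrm{Val}_{\mathcal A}(m+1,(x,y))=y$. Monotone convergence gives $z^*\le y$, so $z^*$ is the least fixpoint.

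(2) Assume the two conditions. We show by induction on the context that they are preserved. The relation $\equiv$ is a congruence by definition. Having a winning loop means that the family at $m+1$ passes $(\{t\},\emptyset)$, so by Thm. 3 it depends only on the $\equiv$-class. Part (1) then preserves equality of value functions. Evaluating at $x=0$ gives equal acceptance probabilities.

Conversely, assume equal probabilities in all contexts. By (F3), a vertex wins iff its maximal acceptance probability is 1. Hence $\mathcal A\equiv\mathcal B$. For $x\in[0,1]^n$, let $\mathcal C_x\colon n\to0$ move from entrance $j$ to an accepting cycle with probability $x_j$, and to a dead end otherwise. By part (1), the maximal acceptance probability from $i$ in $\mathcal A;\mathcal C_x$ is $\mathrm{Val}_{\mathcal A}(i,x)$. The same holds for $\mathcal B$, so the value functions agree. ∎
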